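# Shortest-Path Feasibility Can Be Tested with Sublinearly Many Scans

Claude

*Autonomous unpublished manuscript*

A directed graph with real arc lengths is feasible if it has no negative cycle. We prove that feasible graphs can be told apart from graphs that are far from feasible after reading a vanishing fraction of the input. Fix a degree bound and $\varepsilon>0$. A randomized algorithm with two-sided error scans $o(n)$ vertices, reading their incoming and outgoing arcs, and distinguishes feasible graphs from those in which more than $\varepsilon n$ arcs must be deleted to destroy all negative cycles. The lengths are arbitrary reals and the bound does not depend on them. With random access to the incidence lists, the degree bound can be dropped, and $m$ replaces $n$. Only accesses to the input are counted. The proof uses compactness and gives no explicit rate.

Additional Key Words and Phrases: Negative cycles, difference constraints, potential transformations, sublinear algorithms, property testing

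## 1. INTRODUCTION

A weighted directed graph contains either a negative cycle or a set of potentials that makes every reduced cost nonnegative. The feasibility problem asks which is the case. It can now be solved in near-linear time for integer lengths [Bernstein et al. 2022] and in $m^{1+o(1)}$ time for real lengths [Hair et al. 2026]. Here $n$ and $m$ are the numbers of vertices and arcs.

The experiments of Cherkassky et al. [2009] raise a question that these bounds do not address. When short negative cycles were numerous, several of their codes stopped after scanning a tiny fraction of the vertices. On their synthetic families this advantage disappeared once the planted cycles were longer and were hidden by a large potential transformation. Is that a weakness of the codes, or can a graph be thoroughly infeasible and still force every algorithm to read a constant fraction of it? We show that it cannot.

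Call a graph *$\varepsilon$-far* if more than $\varepsilon n$ arcs must be deleted to make it feasible.

**THEOREM 1.** *For every $\Delta$ and all $\varepsilon,\delta>0$ there are a randomized algorithm and a number $n_0$ with the following property. On any graph with $n\ge n_0$ vertices, degree at most $\Delta$, and arbitrary real lengths, the algorithm makes at most $\delta n$ scans, each reading the incoming and outgoing arcs of one vertex. With probability at least $2/3$, it accepts if the graph is feasible and rejects if the graph is $\varepsilon$-far.*

**COROLLARY 2.** *Fix $\varepsilon>0$. Given random access to the incidence lists of an arbitrary real-weighted graph, $o(m)$ probes suffice to distinguish, with probability at least $2/3$, feasible graphs from those that need more than $\varepsilon m$ deletions.*

Computation between scans is not charged, the algorithm need not exhibit a cycle, and we do not bound $n_0$.

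Sampling for linear programs [Clarkson 1995] solves this problem with about $n/\varepsilon$ random arcs, which saves nothing on sparse graphs. If all lengths are $-1$, the problem is acyclicity testing, introduced by Bender and Ron [2002]. Lower bounds for that case, in several access models, are due to them, to Chen et al. [2020], and to Yoshida [2026]. Czumaj et al. [2026] prove near-linear lower bounds and report that no sublinear tester is known.

Lengths bring an obstacle that acyclicity does not have. On a forest, a potential transformation can turn any lengths into any others. Hence, in a graph of large girth, the lengths near a vertex may reveal nothing. The information that matters can also be spread over any number of widely separated scales. Most of our proof deals with these two difficulties.

Our first contribution is a way to undo the hiding. Colliding random walks produce a small subgraph whose feasible potentials are nearly unique on a sparse set of vertices. We extend this knowledge to an interval of allowed potentials at each vertex. Arcs implied by the intervals are set aside, and the others guide new walks at a finer scale. The idea of using colliding walks comes from the bipartiteness test of Goldreich and Ron [1999]. The separate treatment of strongly connected and acyclic parts is familiar from the scaling algorithm of Goldberg [1995].

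Our second contribution handles what remains, which falls into pieces of size $o(n)$. We find such pieces with $o(n)$ scans and read a few of them in full. This plays the role that the partition oracles of Hassidim et al. [2009] play for pieces of bounded size. Detecting small pieces by walks that stay inside them is an idea used by Arora et al. [2015], and our entropy estimate is in the style of Kaimanovich and Vershik [1983].

Section 2 fixes notation. Section 3 treats graphs that fall into small pieces, and Section 4 states the algorithm. Section 5 passes from a sequence of supposed counterexamples to a limit graph. Sections 6 and 7 analyze the intervals and the walks, and Section 8 completes the proofs. Section 9 lists open questions.

## 2. DEFINITIONS AND NOTATION

The input is a loopless directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and lengths $\ell:E\to\mathbf R$. At most $\Delta$ arcs meet each vertex. They are numbered there by *ports* $1,\dots,\Delta$. A *scan* of $v$ returns, for each port, the direction and length of the arc, its other endpoint, and its port at that endpoint. A function on vertices or arcs has *cost* $\kappa$ if each value can be found with $\kappa$ further scans.

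A *potential* is a function $z:V\to\mathbf R$. Arc $(u,v)$ is *negative* under $z$ if $\ell(u,v)+z(u)-z(v)<0$. Thus $G$ is feasible if and only if some potential has no negative arcs. It is $\varepsilon$-far if and only if every potential has more than $\varepsilon n$ of them.

An arc set $H$ is *$(\gamma,\zeta)$-divisible* if $V$ has a partition into pieces of at most $\gamma n$ vertices such that at most $\zeta n$ arcs of $H$ join different pieces. *Distance* counts arcs and ignores directions. We omit roundings of large integers.

## 3. GRAPHS THAT FALL INTO SMALL PIECES

### 3.1 Finding the Pieces

**LEMMA 3.** *For all $\Delta,\varepsilon$ there is $\zeta>0$, and for all further $\kappa,\delta$ there is $\gamma>0$, such that the following holds for large $n$. Given an arc set $H$ of cost $\kappa$, a procedure makes at most $\delta n$ scans and defines a partition of $V$. Each part has at most $\delta n$ vertices, and the part containing a given vertex can be listed with $\delta n$ further scans. If $H$ is $(\gamma,\zeta)$-divisible, then with probability at least $0.9$ at most $\varepsilon n$ arcs of $H$ join different parts.*

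PROOF. Take $\beta$ small in terms of $\Delta,\varepsilon$, and put $\zeta=\beta^2$. Take $T$ large in terms of $\Delta,\beta,\kappa,\delta$, and put $L=2^{\beta T}$. An *$H$-walk* has $T$ steps. Each step follows each incident arc of $H$, ignoring direction, with probability $1/(2\Delta)$, and otherwise stays in place. The procedure has four stages.

(1) Make each vertex a *pivot* with probability $L^{-10}$. If there are more than $n_1=2nL^{-10}$ pivots, return the partition into singletons. Each pivot starts $L^9$ walks and marks their last vertices. Every vertex $u$ has $L^5$ walks of its own, generated only when needed. Its *list* consists of the pivots that marked their last vertices. A list longer than $L^5$ is replaced by the empty list.

(2) Sample $s=n/L^6$ walks from uniform starting vertices. A *grouping* partitions the pivots into groups of size at most $\gamma n$. It *covers* a walk if the lists of the two ends meet a common group. While some grouping covers more than $\beta s/L$ sampled walks that are not yet covered, select it. At most $J=L/\beta$ groupings are selected.

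(3) The *labels* are the selected groups, all single vertices, and a symbol $\bot$. A label is *available* at $v$ if it is $\bot$ or lies within distance $3T$ of $v$. Over distributions $p_v$ on the available labels, minimize
$$\Psi(p)=\sum_{(u,v)\in H}\|p_u-p_v\|_1+\Delta\sum_v p_v(\bot)$$
to within $\beta n$.

(4) Give each label an independent exponential random variable. Vertex $v$ takes the label that minimizes this variable divided by its $p_v$-probability. Vertices with the same label form a part, except that those labeled $\bot$ are singletons.

Stages (1) and (2) use $O(nT\kappa\Delta/L)$ scans. At most $Q=(J+1)(\Delta+1)^{3T}+1$ labels are available at a vertex. The domain of $\Psi$ has diameter at most $\sqrt{2n}$, and its subgradients have norm at most $2\Delta\sqrt{Qn}$. Hence the average of $O(\Delta^2Q/\beta^2)$ projected subgradient iterates is accurate enough. Each iteration involves only neighbors, so the label of a vertex has bounded cost, independent of $\gamma$. We list a part by computing labels within distance $3T$ of its group. This meets the stated bounds if $\gamma$ is small.

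Stage (4) gives $u$ and $v$ different labels with probability at most $\|p_u-p_v\|_1$ [Buchbinder et al. 2013]. So the expected number of arcs cut is at most $\Psi(p)$. It remains to show that $\min\Psi=O(\Delta\sqrt\beta\,n)$ with probability at least $0.95$.

*Most walks receive a label.* Fix a partition into pieces that shows divisibility. Let $F$ consist of the arcs of $H$ inside pieces, and let $X_0,\dots,X_T$ be an $F$-walk from a uniform vertex. Call it *typical* if at most $\beta T$ of its vertices, counted with repetition, meet $H\setminus F$. It is typical with probability at least $1-4\beta$. A typical walk is at most $L$ times as likely under $F$ as under $H$. Call the walk *heavy* if the probability that an $F$-walk from $X_0$ ends at $X_T$ exceeds $L^{-20}$.

Let $M(u,v)$ be the probability that an $F$-walk from $u$ is typical, is not heavy, and ends at $v$. The matrix $M$ is symmetric, with entries at most $L^{-20}$. Put
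$$V_1=\{w:M(w,V)\ge\beta\},\qquad V_2=\{u:M(u,V_1)\ge\beta\}.$$
Typical, nonheavy walks with an end outside $V_2$ have total probability at most $4\beta$.

Let $u\in V_2$. Until its walks have found $L^3$ distinct vertices of $V_1$ in its piece, each finds a new one with probability at least $\beta/(2L)$. So they find such a set $Z$ with probability tending to one as $T$ grows. Given $Z$, each vertex $w$ of the piece independently becomes a pivot and marks a vertex of $Z$ with probability at least $L^{-10}L^9M(w,Z)/(2L)$. These probabilities sum to at least $\beta L/2$. The expected length of the list is at most $L^4$. Therefore, with probability at least $0.99$, all but $\beta n$ vertices of $V_2$ have a pivot of their own piece in their list.

Fix the lists. Consider all events of the form "covered by one given grouping and by none of $J$ others." On $2s$ walks, the behavior of a grouping is determined by a forest of at most $n_1$ pairs, chosen among $2sL^{10}$ pairs of pivots. The number $S$ of patterns of these events therefore satisfies $\log S=O(nL^{-9}\log L/\beta)$.

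By the inequality of Vapnik and Chervonenkis [1971], some sample frequency errs by more than $\beta/L$ with probability at most $4S\exp(-s\beta^2/(8L^2))=o(1)$. Apply this to the grouping given by the pieces. The $H$-walks that it covers and the selected groupings miss have probability at most $2\beta/L$. It follows that an $F$-walk is heavy or covered by a selected grouping with probability $1-O(\beta)$.

Define its label $I$ to be $X_0$ if it is heavy, a covering group if it is nonheavy and covered, and $\bot$ otherwise. This label is available at every vertex of the walk.

*The distribution of the label changes slowly.* Given either end of the walk, $I$ has at most $L^{21}$ possible values, so its conditional entropy is at most $21\beta T$ bits. By the chain rule and the Markov property, the mutual information between $I$ and the next step, given $X_t$, averages at most $21\beta$ over $t$. The same holds in reverse time.

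Let $p_v^t$ be the law of $I$ given $X_t=v$. By Pinsker's inequality, the law of $I$ given the step from $X_t$ to $X_{t+1}$ is, on average, within $O(\sqrt\beta)$ of both $p^t_{X_t}$ and $p^{t+1}_{X_{t+1}}$. Each arc of $F$ is traversed forward at a given step with probability $1/(2\Delta n)$. Hence $p_v=T^{-1}\sum_{t<T}p_v^t$ satisfies
$$\Psi(p)=O\bigl(\Delta(\sqrt\beta+1/T)n\bigr).\qquad\square$$

### 3.2 Testing the Pieces

A *hub system* has variables $z(v)$ for $v\in V$ and $k$ further variables $\theta_1,\dots,\theta_k$, the *hubs*. Each vertex owns some difference constraints, which can be found at cost $\kappa$. Those without hubs are the constraints of an arc set $H\subseteq E$, each owned by its tail. The others involve only hubs and the owner's variable. A vertex is *unhappy* under an assignment if one of its constraints fails.

**LEMMA 4.** *For all $\Delta,\varepsilon$ there are positive $\zeta,\zeta_1,\zeta_2,\dots$ such that, for all $k,\kappa,\delta$, there are $\gamma>0$ and a test making at most $\delta n$ scans for large $n$. With probability at least $2/3$, the test*

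(a) *rejects if every assignment leaves more than $\varepsilon n$ vertices unhappy;*

(b) *accepts if $G$ is feasible, $H$ is $(\gamma,\zeta)$-divisible, and some assignment leaves at most $\zeta_kn$ vertices unhappy.*

PROOF. Put $e=\varepsilon/6$. Apply Lemma 3 with $e$ and a sufficiently small scan budget. Estimate the number of cut arcs to within $en$ by sampling, and reject if the estimate exceeds $2en$. Read the parts of $s$ random vertices, where $s$ is large in terms of $k,e$. Reject if one of them contains a negative cycle of $G$.

For a part $Y$, view the constraints it owns, other than cut arcs, as a graph on $Y$ and the hubs. Consider the length of a shortest walk from hub $i$ to hub $j$ with no hub in its interior. Let $b_{ij}(Y)$ be the largest value this length can take after dropping the constraints of at most $e|Y|/k^2$ vertices. Accept if some $\theta$ satisfies $\theta_j-\theta_i\le b_{ij}(Y)$ for all $i,j$ and all sampled $Y$.

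Suppose these inequalities hold for a part $Y$ with no negative cycle. Drop the constraints of the $k^2$ maximizing sets. What remains has no negative cycle even with the hubs fixed at $\theta$, so it is solvable.

With probability at least $0.99$, for every $i,j$ at most $en/k^2$ vertices lie in parts whose $b_{ij}$ is below the sample minimum. Parts with negative cycles are detected with the same probability if they hold more than $en$ vertices. Outside these sampling errors, acceptance implies an assignment with at most $3en+en+en+en$ unhappy vertices. This proves (a).

In case (b), a sampled part contains more than $e|Y|/k^2$ unhappy vertices with probability at most $k^2\zeta_k/e$. Take $\zeta_k=e/(100k^2s)$. $\square$

## 4. THE ALGORITHM

Fix $\Delta,\varepsilon,\delta$. The algorithm runs a fixed schedule of *explorations*, which gather information, and *tests*, which look for a certificate that the graph is not $\varepsilon$-far. The $i$th task may use $2^{-i}\delta n$ scans.

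### 4.1 Formulas

The basic *terms* are the following functions on $V$: rational constants; the direction, length, and far port of the arc at each port; and the outputs of earlier explorations. Terms are closed under sums, differences, and evaluation at the neighbor across a given port. An unused port leads back to the same vertex.

A *formula* is a finite decision tree with terms at its leaves and comparisons "term $\le t$" at its nodes. The thresholds $t$ are left unspecified, and fixing them gives an *instance*. A function on arcs is described by one formula per port. There are countably many formulas, each of bounded cost.

Thresholds can be guessed. Given finitely many formulas and a rational $\xi>0$, evaluate their terms at $\sqrt n$ random vertices. Replace each comparison, in all possible ways, by a strict or weak comparison with one of boundedly many evenly spaced order statistics. This gives a bounded *guess list*. With probability $1-o(1)$, every choice of instances agrees with some entry on all but $\xi n$ vertices.

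### 4.2 Explorations

An exploration is specified by formulas for arc weights $w$, with rational leaves in $[0,1]$, an accuracy $\xi$, and an integer $b$. A *forward step* follows each outgoing arc $e$ with probability $w(e)/\Delta$ and otherwise stays. A *backward step* uses incoming arcs. A *block* is a uniformly random number of steps between $0$ and $b-1$.

For each entry of the guess list, choose a random set of $2^{-40r}n$ pivots. From each pivot run $2^{39r}$ forward walks and as many backward walks, each of $r$ blocks. This uses $O(r2^{-r}n)$ scans. In task $i$ we take $r\ge i$ large enough to meet the budget.

Let $S$ be the graph on $V$ formed by the traversed arcs. If $S$ has a negative cycle, the algorithm rejects. Otherwise the first output is a feasible potential $y$ for $S$.

For positive rationals $\rho,\rho'$, define the *width* of $A\subseteq V$ as follows. For a potential $y'$, take the length of a shortest interval that contains $y'-y$ on all but $\rho n$ vertices of $A$. Then take the supremum over all $y'$ with at most $\rho'n$ negative arcs in $S$.

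For each rational $\nu>0$, repeatedly select a set of least width among those that have at least $\nu n$ vertices outside the sets already selected. This yields at most $1/\nu$ *rigid sets*. Their indicator functions, for all $(\rho,\rho',\nu)$, are the other outputs. They are computed when needed and require no scans.

### 4.3 Tests

A *certificate* specifies a set of *deleted* arcs, a set of *detached* arc ends, and for each vertex a *box*
$$[\,g(v)+\theta_{\alpha(v)},\ g(v)+\theta_{\alpha'(v)}\,],\qquad \alpha(v),\alpha'(v)\in\{1,\dots,k\}.$$
Given a potential $z$, an attached end at $v$ has *value* $z(v)$. A detached tail has the value at the bottom of its box, and a detached head the value at the top. The *slack* of an arc is its length plus its tail value minus its head value. An arc is *ordinary* if both ends are attached.

Require that $z$ lie in the boxes and that undeleted arcs have nonnegative slack. This is a hub system whose arc set $H$ consists of the undeleted ordinary arcs. An undeleted arc between happy vertices is not negative under $z$.

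A test is specified by $k$, an accuracy $\xi$, and formulas for a certificate. For each entry of the guess list, it samples to distinguish at most $\varepsilon n/4$ deleted arcs from more than $\varepsilon n/2$. It also applies Lemma 4 with $\varepsilon/(2\Delta)$. The algorithm accepts if some entry passes both checks. By repetition, we make the total error probability of these checks in task $i$ at most $2^{-i}/10$.

### 4.4 The Schedule

Fix a schedule in which every possible task occurs infinitely often. A task that refers to outputs not yet produced is skipped. Algorithm $\mathcal A_N$ runs the first $N$ tasks and rejects if it has not accepted. For large $n$ it makes at most $\delta n$ scans.

**LEMMA 5.** *For every $N$ and large $n$, algorithm $\mathcal A_N$ accepts an $\varepsilon$-far graph with probability at most $1/10$.*

PROOF. A certificate with at most $\varepsilon n/2$ deleted arcs and at most $\varepsilon n/(2\Delta)$ unhappy vertices gives a potential with at most $\varepsilon n$ negative arcs. So acceptance requires an error in a check. $\square$

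We must show that some $\mathcal A_N$ accepts all large feasible graphs with probability at least $2/3$. Suppose not. Then for each $N$ there is a feasible graph $G_N$, as large as we wish, that $\mathcal A_N$ rejects with probability greater than $1/3$. The next four sections derive a contradiction.

## 5. THE LIMIT GRAPH

Fix a nonprincipal ultrafilter on the indices $N$. An *internal* set, function, or number is a sequence of such objects, one for each $G_N$, modulo the ultrafilter. Internal numbers are *hyperreals*. The limit of a hyperreal $t$ is $\operatorname{st}t\in[-\infty,\infty]$. For $\sigma>0$, we write $t=O(\sigma)$ if $\operatorname{st}(t/\sigma)$ is finite, and $t=o(\sigma)$ if it is zero. For $\sigma=0$, $O(\sigma)$ means zero.

From now on $G$ is the ultraproduct of the $G_N$. The function $\mu(X)=\operatorname{st}(|X|/n)$ on internal sets extends to a countably additive measure on vertices, and likewise on arcs and on arc ends [Loeb 1975]. We use the following standard facts; see also Elek and Szegedy [2012].

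- A measurable set is internal up to a null set. A measurable real function is almost everywhere the limit of an internal function.
- *Saturation:* if every finite subset of a countable list of internal conditions can be met, then all can be met at once.
- Consequently, a function patched from internal functions on countably many measurable sets is internal up to a null set.

Degrees are bounded, so the vertices at finite distance from a null set form a null set. We ignore null sets throughout. All walks have finitely many arcs.

A *history* is an internal outcome of the first $i$ tasks, for a finite $i$. It is *bad* if the conditional probability of rejection has limit at least $1/3$. The empty history is bad. By averaging, a bad history extends to a bad history through any later task. The extension can be chosen inside any prescribed internal event whose conditional probability has limit one.

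Given a history, let $\mathcal L$ be the $\sigma$-algebra generated by the sets $\{\text{term}\le t\}$, where $t$ is any hyperreal. Its members are *learnable*. A set of arcs or ends is learnable if it is so port by port. We use three classes of functions.

- A *learnable function* agrees, for each $\xi>0$, with an instance of a formula outside measure $\xi$.
- A *step function* is a hyperreal constant on each of countably many learnable sets.
- A *known function* is a learnable function plus a step function.

Every learnable set is approximated in measure by finite Boolean combinations of comparisons. Known functions are therefore closed under sums, differences, moves across ports, and patching on countably many learnable sets. Comparing two known functions gives a learnable set. The constants of a step function are not available to the algorithm; they will become hubs.

**LEMMA 6.** *Let $f$ be a measurable real function on $V$. On the arcs, the conditional law of $f(\mathrm{head})$ given the learnable sets is the conditional law of $f$ given $\mathcal L$, evaluated at the head. The same holds for tails.*

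PROOF. Split the arcs according to their two port numbers. On each class, the map to either endpoint is a measure-preserving bijection onto a learnable set. It preserves learnability in both directions, because terms are closed under moves across ports. $\square$

## 6. BOXES

A *state* consists of a bad history, a learnable set of detached ends, and boxes $[x(v)-R(v),\,x(v)+R(v)]$. The center $x$ is known and the radius $R\ge0$ is a step function. We require two properties.

(S1) The radius is equal at the two ends of each ordinary arc, and positive at each vertex with an attached end.

(S2) Some internal potential $z$, the *witness*, gives every arc nonnegative slack and satisfies $|z-x|\le(\frac12+o(1))R$.

By (S2), the arcs of $G$ that are negative under $z$ form a null set. The initial state has the empty history, no detached ends, $x=0$, and a sufficiently large constant radius.

A *successor* is a state with the same or a longer history in which all previously detached ends remain detached. Its *gain* is the measure of the newly detached ends. Note that shrinking boxes cannot decrease any slack.

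### 6.1 Moving the Witness

Let $U$ be learnable. Let $\sigma$ be a positive step function on $U$ that is equal at the two ends of ordinary arcs inside $U$. For an arc with an attached end in $U$, put $s(e)=\operatorname{st}(\text{slack}/\sigma)$.

A *shift* is a measurable function $\varphi:U\to\mathbf R$. We take it to be zero at ends that are detached or outside $U$. It is *admissible* if the *shifted slack* $s(e)+\varphi(\mathrm{tail})-\varphi(\mathrm{head})$ is nonnegative on all these arcs. This condition ignores errors of size $o(\sigma)$. The next lemma removes them.

**LEMMA 7.** *If $\varphi$ is admissible, some internal $z'$ gives all arcs nonnegative slack, equals $z$ outside $U$, and satisfies $\operatorname{st}((z'-z)/\sigma)=\varphi$ on $U$.*

PROOF. Put $\varphi_k=(1-1/k)\lfloor k^2\varphi\rfloor/k^2$. It takes countably many values, so $z+\sigma\varphi_k$ is internal. Let $t=\varphi(\mathrm{head})-\varphi(\mathrm{tail})$.

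If $t\le0$, then $\varphi_k$ does not increase along the arc. If $t\ge1/k$, it increases by at most $t-1/k^3<s(e)$. So only arcs with $0<t<1/k$ can acquire negative slack, and their measure tends to zero. Since $\varphi_k\to\varphi$ in measure, saturation gives $z'$. $\square$

### 6.2 Narrowing the Boxes

An ordinary arc *crosses* $U$ if exactly one of its ends lies in $U$.

**LEMMA 8.** *Let $\varphi$ be admissible, and suppose that crossing arcs have $s(e)=\infty$. Let $\hat x$ be a known function with $z=\hat x+O(\sigma)$ on $U$. Assume one of the following:*

(a) *$\hat x=x$, $\sigma=R$, and $|\varphi|\le1/4$;*

(b) *$\sigma=o(R)$ on $U$.*

*Then for every $\xi>0$ some successor detaches the ends in $U$ of all crossing arcs, and of all but measure $\xi$ of the arcs with positive shifted slack.*

PROOF. Put $f^*=\operatorname{st}((z-\hat x)/\sigma)$ and $f_0=f^*+\varphi$. For a noncrossing arc, let $c(e)$ be the value of $s(e)$ computed with $\hat x$ in place of $z$. For a crossing arc, let $c(e)=\infty$. Then $c$ is $\mathcal L$-measurable, and $f_0$ solves
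$$f(\mathrm{head})\le f(\mathrm{tail})+c(e),\tag{1}$$
with the same convention at ends that are detached or outside $U$.

Let $f_q$ be the conditional $q$-quantile of $f_0$ given $\mathcal L$. Quantiles respect inequalities and translations, so Lemma 6 shows that every $f_q$ solves (1). Hence so does the $\mathcal L$-measurable function
$$f=\frac1{1-2t}\int_t^{1-t}f_q\,dq,\qquad 0<t<\tfrac12 .$$
At almost every arc where (1) is strict for $f_0$, strictness has positive conditional probability. If $c(e)$ is finite, the conditional laws of the two sides then differ, and (1) is strict for a positive measure of values $q$. If $c(e)=\infty$, it is always strict. So we can choose $t$ small and an integer $M\ge5$ large such that $f$ satisfies (1) with margin greater than $3/M$ on all but measure $\xi$ of these arcs.

Apply Lemma 7 to the shift $f-f^*$ to obtain a new witness. Round $f$ to the nearest multiple $\bar f$ of $1/(2M)$. On $U$, use center $\hat x+\sigma\bar f$ and radius $\sigma/M$.

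The new boxes lie inside the old ones. In case (a) this holds because $|f|\le3/4$, and in case (b) because they are within $O(\sigma)$ of $z$. The new witness is within $\frac14+o(1)$ radii of the new center.

Detach the ends in $U$ of every arc with margin greater than $3/M$. This set of arcs is learnable and includes the crossing arcs. Detaching lowers a slack by at most $(2.5+o(1))\sigma/M$, so (S2) holds. No crossing arc remains ordinary, so (S1) holds. $\square$

### 6.3 Passing to a Finer Scale

Think of all detached ends as joined to an extra vertex, the *root*. A walk from the root begins with an arc whose tail is detached. A walk to the root ends with an arc whose head is detached. All other ends on a walk are attached.

**LEMMA 9.** *Let $W$ be the set of vertices of a given radius $R>0$, and let $\sigma$ be a constant with $0\le\sigma=o(R)$. Let $U_0\subseteq W$ be learnable, possibly empty, with $z=x_0+O(\sigma)$ on $U_0$ for a known function $x_0$. Let $U$ be the set of vertices of $W$ on walks of total slack $O(\sigma)$ that begin and end in $U_0\cup\{\mathrm{root}\}$.*

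*Then for every $\xi>0$ some successor detaches the ends in $U$ of all arcs crossing $U$, and of all but measure $\xi$ of the arcs with slack at least $\sigma$.*

PROOF. The total slack of such a walk telescopes. Up to $O(\sigma)$, it is determined by the lengths, $x_0$, and the boxes. There are countably many port sequences, so $U$ is learnable.

For $v\in U$, take the first qualifying walk through $v$ in a fixed enumeration. Let $\hat x(v)$ be its starting value ($x_0$ or the bottom of a box) plus its length up to $v$. Then $\hat x$ is known. Slacks are nonnegative, so $z=\hat x+O(\sigma)$ on $U$.

If $\sigma=0$, shrink the boxes on $U$ to the points $\hat x=z$ and detach every end in $U$.

Let $\sigma>0$. Let $D^+$ contain the vertices of $W\setminus U$ that are reached from $U_0\cup\{\mathrm{root}\}$ with slack $O(\sigma)$. Let $D^-$ contain those that reach it with slack $O(\sigma)$. These two sets are disjoint.

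By saturation, there is an infinite hyperreal $\Lambda$ such that $\Lambda\sigma=o(R)$ and almost every slack that is not $O(\sigma)$ is at least $3\Lambda\sigma$. Lower $z$ by $\Lambda\sigma$ on $D^+$ and raise it by $\Lambda\sigma$ on $D^-$.

An arc loses slack only if it leaves $D^+$ or enters $D^-$. By the definitions of these sets and of $U$, the slack of such an arc is not $O(\sigma)$. So $z$ remains a witness. A crossing arc of slack $O(\sigma)$ must enter $D^+$ or leave $D^-$. Hence every crossing arc now has slack at least $\Lambda\sigma$. Apply Lemma 8(b) with $\varphi=0$. $\square$

## 7. WHAT THE EXPLORATIONS REVEAL

Starting from the initial state, form a sequence of successors. At each step, gain at least half the supremum of the possible gains. The total gain is at most $\Delta$, so these suprema tend to zero.

Call an end detached *in the limit* if some state detaches it. Let $H$ be the set of arcs that are ordinary in the limit. Let $\mathcal L_\infty$ be generated by the learnable sets of all the states. Lemma 6 also holds for $\mathcal L_\infty$.

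A vertex set of positive measure is *connected* if every division into two parts of positive measure has arcs of $H$, of positive measure, between the parts. It is *strongly connected* if this holds in each direction. By saturation, the measure of these arcs is bounded away from zero whenever the measures of both parts are.

### 7.1 Colliding Walks

We use two published results.

- *Hoffman's theorem* [Hoffman 1960]. A circulation with values in $[a,1]$, where $0\le a\le1$, exists if every vertex set has at least $a$ times as many leaving arcs as entering arcs.
- *Grothendieck factorization* (see Tropp [2009]). A real matrix $B$ can be written as $D_1B'D_2$, where the $D_i$ are nonnegative diagonal matrices with $\operatorname{tr}D_i^2=1$, and $\|B'\|_2\le2\|B\|_{\infty\to1}$.

**LEMMA 10.** *Suppose there is a strongly connected set. Then there are a connected set $C$, a number $\eta>0$, and an exploration task with the following property. Forbid any arcs of measure at most $\eta$, and call the other arcs of $H$ inside $C$ allowed. Run the task sufficiently late in the schedule, after the history of a sufficiently late state.*

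*With probability $1-o(1)$ there are internal sets $\Pi\subseteq A\subseteq C$, with $\mu(\Pi)>0$ and $\mu(A)\ge0.7\mu(C)$, such that:*

(a) *every subset of $A$ of positive measure reaches at least $96\%$ of $A$ by allowed walks, and is reached from at least $96\%$;*

(b) *if $X$ holds between a quarter and three quarters of $\Pi$, then allowed walks in the explored graph lead from $X$ to a subset of $\Pi\setminus X$ of positive measure.*

PROOF. *A learnable circulation.* Take an internal version $C_0$ of the strongly connected set. For some $h>0$, every subset holding between a quarter and three quarters of $C_0$ sends more than $hn$ arcs of $H$ to the rest of $C_0$.

Repeatedly remove a set $X$, of at most half the current size, that has fewer than $h|X|$ arcs from the remainder or fewer than $h|X|$ arcs to it. List the sets of the first kind in order, then the remainder, then the sets of the second kind in reverse order. At most $hn$ arcs point backward in this list. If the remainder ever shrank to half of $C_0$, some suffix of the list would contradict the choice of $h$.

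So the process stops at a set $C_1$ of positive measure with expansion $h$ in both directions. By Hoffman's theorem, its arcs carry a circulation with values in $[h/\Delta,1]$. Extend the circulation by zero, and let $f$ be its conditional expectation given $\mathcal L_\infty$. By Lemma 6, $f$ is a circulation. It is supported on $H$ and positive on the arcs of $C_1$.

Let $C$ be the set of vertices joined to $C_1$ in the support of $f$, ignoring directions. A set that is invariant under this support contains or misses $C_1$, and hence contains or misses $C$. So $C$ is connected by arcs on which $f>0$.

*Mixing.* Let $P$ be the forward step with weights $f$ on $C$. It is doubly stochastic. Put $K_b=b^{-1}\sum_{t<b}P^t$. If $|g|\le1$ and $g'=K_bg$, then $\|(I-P)g'\|_\infty\le2/b$. Therefore
$$\int f(u,v)\,(g'(u)-g'(v))^2\,d\mu=2\Delta\langle g',(I-P)g'\rangle\le4\Delta/b.$$
It follows that $K_bg$ tends in $L^1$ to the mean of $g$, uniformly in $g$. Otherwise saturation would give a nonconstant function for which the integral vanishes, contrary to connectivity.

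Choose $b$ large and then $\eta$ small. Approximate $f$ to within $\eta$ in $L^1$ by instances of formulas. These use only finitely many outputs, so they are available in all late states. Our task uses these formulas, $b$, and $\xi=\eta/\Delta$. With probability $1-o(1)$, its guess list contains weights $w$ within $2\eta$ of $f$. Fix such a $w$.

Define an internal matrix $\tilde P$ on $C$. Each allowed arc contributes $w(e)/\Delta$. The diagonal entry is the smaller of the forward and backward probabilities of staying. Forward steps dominate $\tilde P$, and backward steps dominate its transpose. Its entries differ from those of $P$ by $O(\eta)n$ in total.

Put $K=b^{-1}\sum_{t<b}\tilde P^t$, and let $J$ be the matrix with all entries $1/|C|$. Our choices make $\|K-J\|_{\infty\to1}/|C|$ as small as we wish. Factor $K-J$ and discard the indices with a squared diagonal factor above $20/|C|$. At least $90\%$ of $C$ remains, and there $\|K-J\|_2\le\lambda$, where $\lambda=2^{-30}$.

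Now repeatedly discard a vertex whose row or column sum in the remaining set is below $1/4$. Suppose $0.2|C|$ vertices were discarded. At least half are of the same kind; call that set $X$. Its weight to or from the remaining vertices is below $|X|/4$. The spectral bound makes this weight at least $0.7|X|-\lambda|C|$, a contradiction. We are left with a set $A$, with $|A|\ge0.7|C|$. Restrict $K$ to $A$.

Consider a nonnegative vector on $A$. Let $\chi$ be its standard deviation divided by its mean. Multiplication by $K$, on either side, keeps at least a quarter of the mean. It replaces $\chi$ by at most $4\lambda(1+\chi)$. So $r$ multiplications give
$$\chi_r\le8\lambda+(4\lambda)^r\chi_0.\tag{2}$$
Once $\chi_r\le0.1$, the vector is at least half its mean on $96\%$ of $A$. This proves (a).

*Collisions.* Put $p=2^{-40r}$, and let $\Pi$ be the set of pivots in $A$. With probability $1-o(1)$, $|\Pi|\ge0.8p|A|$. For $X$ as in (b), the indicator of $X$ has mean at least $p/5$ and $\chi_0\le\sqrt{5/p}$.

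By (2), for $96\%$ of the vertices of $A$, the expected number of allowed forward walks from $X$ that end there is at least $q=2^{-3r}/10$. Each such vertex is hit with probability at least $q/2$. The same holds, independently, for backward walks from $\Pi\setminus X$.

The expected number of vertices hit from both sides is thus at least $0.9|A|q^2/4$. There are $2^{1-r}n$ independent walks, and changing one changes this number by at most one. By the bounded differences inequality [McDiarmid 1989], the number falls below half its mean with probability $\exp(-\Omega(2^{-11r}\mu(C)^2n))$. For large $r$, this survives a union bound over the $2^{pn}$ choices of $X$. The walks have bounded length and the degrees are bounded, so (b) follows. $\square$

### 7.2 Rigid Sets

The algorithm does not know which of its walks were allowed. It does not need to, because every explored arc is a genuine constraint.

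**LEMMA 11.** *In the setting of Lemma 10, consider a late state with witness $z$, and let $\sigma\ge0$. Suppose the arcs of $H$ inside $C$ with slack above $\sigma$ have measure at most $\eta$.*

*Then some bad extension of the history has a learnable set $U_0$ and a known function $x_0$ with $z=x_0+O(\sigma)$ on $U_0$. At least half of $C$ lies on walks inside $C$, of slack $O(\sigma)$, from $U_0$ to $U_0$.*

PROOF. Forbid the arcs with slack above $\sigma$. They are fixed before the new random choices are made. So we can extend the history, keeping it bad, such that the conclusion of Lemma 10 holds.

Call a subset of $\Pi$ *closed* if no explored allowed walk leads from it to the rest of $\Pi$. By (b), a closed set holds at most a quarter or at least three quarters of $\Pi$. The small closed sets are therefore preserved by countable unions, and the large ones by countable intersections. Let $Z$ be the smallest large closed set minus the largest small one. Then $\mu(Z)\ge\mu(\Pi)/2$, and each closed set contains or misses $Z$. We take $Z$ to be internal.

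Let $y'$ be any internal potential whose negative explored arcs form a null set. Along an explored allowed arc, $y'-z$ increases by at most $\sigma$. Let $t$ be a median of $y'-z$ on $Z$. The following two sets are closed:
$$\{y'-z\le t+k\sigma\text{ for some finite }k\},\qquad\{y'-z<t-k\sigma\text{ for all finite }k\}.$$
The first holds at least half of $Z$ and the second at most half. Hence $y'-z=t+O(\sigma)$ on $Z$.

In particular, the output $y$ satisfies $z=y+\theta+O(\sigma)$ on $Z$ for a constant $\theta$. Also $y'-y$ is constant up to $O(\sigma)$ on $Z$ for every such $y'$. By saturation, for each $\rho$ there is $\rho'>0$ such that $Z$ has width $O(\sigma)$.

Fix a rational $\nu$ with $0<\nu\le\mu(Z)/3$. The set $Z$ remains eligible for selection until fewer than $\nu n$ of its vertices are uncovered. So some rigid set $A_\rho$ has width $O(\sigma)$ and meets $Z$ in measure at least $\nu^2$.

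The witness $z$ is among the potentials considered in the definition of width. Thus, for $\rho<\nu^2$, we have $z=y+\theta+O(\sigma)$ on all but measure $\rho$ of $A_\rho$. Put
$$U_0=\limsup_{k}A_{2^{-k}},\qquad x_0=y+\theta.$$
The set $U_0$ is learnable and meets $Z$ in measure at least $\nu^2$. By the Borel–Cantelli lemma, $z=x_0+O(\sigma)$ on $U_0$. By Lemma 10(a), at least $92\%$ of $A$ lies on allowed walks from $U_0$ to $U_0$. This is more than half of $C$. $\square$

## 8. PROOF OF THE MAIN THEOREM

Call a vertex set *invariant* if no arc of $H$ enters or leaves it. The invariant sets form a $\sigma$-algebra. We call its atoms *components*. There are countably many components, and each is connected.

**LEMMA 12.** *There is no strongly connected set. In each component, the vertices that lie on a walk from the root to the root, in the limit, form a null set.*

PROOF. If the first claim fails, take $C$ and $\eta$ from Lemma 10. If the second fails, let $C$ be the component. For some finite $t$, a subset of $C$ of measure $2c>0$ then lies on root-to-root walks of at most $t$ arcs. In this case, choose $\eta$ so small that arcs of measure $2\eta$ come within distance $t$ of at most measure $c$ of the vertices.

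In both cases, let $E_C$ contain the arcs that have an attached end in the limit and have all such ends in $C$. We may assume $\eta<\mu(E_C)$.

Consider a late state. By (S1), its radius is a constant $R>0$ on $C$. Choose $\sigma\ge0$ so that the arcs of $E_C$ with slack above $\sigma$ have measure at most $\eta$, and those with slack at least $\sigma$ have measure at least $\eta$. If $\sigma$ is not $o(R)$, apply Lemma 8(a), with $\varphi=0$, to the vertices of radius $R$. This gives gain at least $\eta/2$.

Let $\sigma=o(R)$, and apply Lemma 9. In the first case, use the set $U_0$ of Lemma 11, restricted to the vertices of radius $R$, and put $c=\mu(C)/2$. In the second case, use $U_0=\emptyset$, noting that in a late state the arcs not yet in their limiting condition have measure at most $\eta$. In either case $\mu(U\cap C)\ge c$.

If $\mu(C\setminus U)\ge\eta/(4\Delta)$, connectivity bounds the measure of the crossing arcs below by a constant independent of the state. Otherwise, arcs of measure at least $3\eta/4$ have slack at least $\sigma$ and an attached end in $U$.

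Thus every late state has a successor whose gain exceeds a fixed positive constant. This contradicts the choice of the sequence. $\square$

PROOF OF THEOREM 1. Consider the sets that no arc of $H$ leaves, and take a maximal chain of them modulo null sets. Their measures form a closed subset of $[0,1]$. A gap in this subset would give a strongly connected set, so every measure occurs. The chain therefore defines a uniformly distributed function $\psi:V\to[0,1]$ that does not decrease along arcs of $H$.

Let $V'$ be the union of the components. Let $D$ be the part of $V'$ that is reachable from the root in the limit. Define
$$\varphi=-\psi/4\ \text{ on }D,\qquad\varphi=(1-\psi)/4\ \text{ on }V'\setminus D,$$
and let $\varphi=0$ elsewhere and at the root. By Lemma 12, $\varphi$ does not increase along any arc in the limit, including arcs at the root.

Let $H_0$ contain the arcs of $H$ along which $\varphi$ is constant. For every $\gamma>0$, there is a finite partition of $V$ into sets of measure below $\gamma$ that cuts no arc of $H_0$. On $V'$, use short intervals of $\psi$. Outside $V'$, use invariant sets, which have no atoms there.

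Let $\zeta$ be the constant of Lemma 4 used by the tests. By Lemma 6, the conditional expectation of $\varphi$ given $\mathcal L_\infty$ also does not increase along arcs. It strictly decreases on almost every arc where $\varphi$ does. Round it toward zero on a fine grid, and approximate the result by a finitely valued learnable function $\varphi'$ of a late state, with $|\varphi'|\le1/4$. We can arrange that, in this state:

- the arcs along which $\varphi'$ increases have measure below $\varepsilon/16$;
- the ordinary arcs outside $H_0$ along which $\varphi'$ is constant have measure below $\zeta/4$.

Delete the arcs of the first kind, which form a learnable set. On the remaining graph, $\varphi'$ is an admissible shift on the vertices of positive radius. The proof of Lemma 8(a) applies unchanged to this graph. It gives boxes, detached ends, and a witness for which the undeleted ordinary arcs outside $H_0$ have measure below $\zeta/2$.

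The ends of these boxes are a learnable function plus countably many constants. Keep finitely many of the constants, $\theta_1,\dots,\theta_k$, and delete the arcs at vertices that use any other. Give those vertices the one-point box $\theta_1$. For large $k$, this deletes less than $\varepsilon/16$ more. We now have a learnable certificate with $k$ hubs, and an assignment under which the unhappy vertices form a null set.

Approximate this certificate by instances of formulas, and choose the accuracy $\xi$. Make both errors small in terms of $\Delta,\varepsilon,\zeta,\zeta_k$. The corresponding test occurs later in the schedule.

With probability $1-o(1)$, its guess list contains a certificate with at most $\varepsilon n/4$ deleted arcs and an assignment that leaves at most $\zeta_kn$ vertices unhappy. The ordinary arcs of this certificate are $(\gamma,\zeta)$-divisible for every fixed $\gamma>0$, including the value that the budget of this test requires. So the test accepts with probability at least $0.9-o(1)$.

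This contradicts the badness of the history. Hence some $\mathcal A_N$ accepts every large feasible graph with probability at least $2/3$. Lemma 5 completes the proof. $\square$

PROOF OF COROLLARY 2. We assume that the $2m$ arc ends are stored in an array, grouped by vertex. A probe returns an end, the direction and length of its arc, the position of the other end, and the range of positions of its vertex.

Make each end a node. Join the nodes of each vertex by a bounded-degree graph of edge expansion at least one, using zero-length arcs in both directions. The new graph has $2m$ nodes and bounded degree, and a scan takes $O(1)$ probes. It is feasible if the original graph is.

Suppose a potential has $t$ negative arcs in the new graph. Give each original vertex the most common value among its nodes. By expansion, at most $2t$ nodes have a different value. So at most $3t$ original arcs are negative. Apply Theorem 1 with $\varepsilon/6$, and let $\delta$ tend to zero. $\square$

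## 9. CONCLUDING REMARKS

If a constant fraction of the arcs must be deleted to restore feasibility, then no choice of lengths and no potential transformation can conceal this from an algorithm that reads a vanishing fraction of the graph. The explorations and the changes of scale are needed only because of the lengths. An acyclic input has no strongly connected set, so for acyclicity the final argument applies directly to the initial state.

Our algorithm is not a practical code, and three questions remain. The first is to obtain an explicit bound on the number of scans, together with sublinear running time. The second is whether an actual negative cycle can always be found with $o(n)$ scans in an $\varepsilon$-far graph. The third is whether scans of outgoing arcs alone suffice, as in the codes studied by Cherkassky et al. [2009].
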